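# Worst-Case Łojasiewicz Exponents and Convergence Rates of a Neural Network for Sparse Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Locally Competitive Algorithm (LCA) is a continuous-time network that decreases a least-squares error plus a separable sparsity cost. Its convergence has been studied through the Łojasiewicz inequality, whose exponent governs the rate. This paper shows how bad that exponent can be. Fix any admissible subanalytic activation that has a nonconvex cost and is not piecewise linear. For all large $M$ and all $N\ge M$, we construct an $M\times N$ dictionary and a signal for which some trajectory converges no faster than $t^{-O(1/M^2)}$. If the cost has a positive fourth derivative somewhere, the limit can be made a strict local minimizer, and almost every nearby trajectory is this slow. The quadratic order is optimal when $N=O(M)$: after a small random perturbation of an analytic activation obeying mild bounds, almost surely all trajectories for all dictionaries and signals converge as $O(t^{-1/(2MN)})$. The perturbation cannot be omitted. For the non-negative garrote and the logarithmic penalty, the power of $t$ can be exponentially small in $M$.

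## I. INTRODUCTION

Sparse approximation represents a signal $y\in\mathbb R^M$ by a few columns of a dictionary $\Phi\in\mathbb R^{M\times N}$. Throughout, these columns have unit norm. The LCA [1] approaches the problem with the network

$$\dot u=-u-(\Phi^T\Phi-I)a+\Phi^Ty,\qquad a=T_\lambda(u).\tag{1}$$

Here $u(t)$ is the state, $a(t)$ is the output, and the activation $T_\lambda$ acts on each entry. The network decreases the objective

$$V(a)=\tfrac12\|y-\Phi a\|^2+\lambda\sum_{n=1}^NC(a_n),\tag{2}$$

whose cost $C$ is determined by the activation.

Balavoine, Rozell and Romberg [2] studied the convergence of (1) for subanalytic activations. Their tool is the nonsmooth Łojasiewicz inequality [3]: near each point $a^*$,

$$|V(a)-V(a^*)|^\nu\le K\,m(\partial V(a))\tag{3}$$

for some $\nu<1$ and $K>0$, where $m(\partial V(a))$ is the least norm of a subgradient. They give neither an exponent nor a rate. An exponent $\nu=1-1/k$ with $k>2$ leads to the rate $t^{-1/(k-2)}$, so making their result quantitative means bounding $k$.

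All coupling in (2) is quadratic, and its only other ingredient is one fixed scalar function. One might therefore hope for a bound on $k$ that depends on the activation alone. We show that this can hold only for convex costs and piecewise linear activations.

Call a fixed point $u^*$ with output $a^*$ *slow of order $k$* if (3) fails at $a^*$ for every $\nu<1-1/k$ and some trajectory converges to $u^*$ with

$$\|a(t)-a^*\|\asymp t^{-1/(k-2)}\qquad(t\to\infty).\tag{4}$$

The symbol $\asymp$ means that the ratio stays between two positive constants. Call the point *attracting* if, in addition, $a^*$ is a strict local minimizer of $V$ and (4) holds for almost every initial state near $u^*$.

**Theorem 1.** *Fix an admissible activation that has a nonconvex cost and is not piecewise linear. There is $c>0$ such that, for all large $M$ and all $N\ge M$, some $\Phi\in\mathbb R^{M\times N}$ and $y$ give a slow fixed point of order $k\ge cM^2$. If $C''''>0$ at some regular point, the fixed point can be made attracting.*

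The second result shows that no higher power of $M$ is possible in Theorem 1.

**Theorem 2.** *Take an analytic activation satisfying (6) and apply the arbitrarily small random perturbation (7). Almost surely, the following holds for all $M,N,\Phi,y$ simultaneously. Inequality (3) holds at every point with $\nu=1-1/(2MN+2)$, and every trajectory converges to a fixed point $u^*$ with*

$$\|u(t)-u^*\|=O\big(t^{-1/(2MN)}\big).$$

*The implied constant may depend on the trajectory.*

The third result shows that some standard activations are exponentially worse than their perturbations.

**Theorem 3.** *Suppose that the graph of an admissible activation contains an arc of a nondegenerate conic with slope greater than $1$. For all $N\ge M\ge6$, some $\Phi\in\mathbb R^{M\times N}$ and $y$ give a slow fixed point of order $3\cdot2^{\lfloor (M-2)/4\rfloor}$. If $C''''>0$ somewhere on the arc, then for large $M$ some $\Phi$ and $y$ give an attracting slow fixed point of order at least $2^{cM}$, where $c>0$ depends only on the activation.*

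Section II defines admissible activations and regular points and reviews earlier work. Section III develops four lemmas, and Section IV proves the theorems. Section V gives examples and explains why the hypotheses are needed.

## II. BACKGROUND

### A. Hypotheses

The activation $T_\lambda$ is odd, vanishes on $[-\lambda,\lambda]$, and equals $f$ on $[\lambda,\infty)$. It is *admissible* if $f$ is subanalytic, locally Lipschitz and strictly increasing, with $f(\lambda)=0$ and $f(u)\le u$. This class contains the activations of [2] and also allows corners.

The cost is even, vanishes at $0$, and satisfies

$$\lambda C'(a)=g(a):=f^{-1}(a)-a,\qquad 0<a<\sup f.$$

Since $\lambda\,\partial C(0)=[-\lambda,\lambda]$, equation (1) gives $-\dot u\in\partial V(a)$.

A point $p>0$ is *regular* if $f$ is analytic with positive derivative near $f^{-1}(p)$. At such a point $g$ is analytic and $g'(p)>-1$. By subanalyticity, the remaining points form a locally finite set. The assumptions of Theorem 1 therefore read

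$$g'(\alpha)<0\quad\text{at some regular point }\alpha,\tag{5a}$$
$$g''(\beta)\ne0\quad\text{at some regular point }\beta,\tag{5b}$$

and, for its last assertion,

$$g'''(\beta')>0\quad\text{at some regular point }\beta'.\tag{5c}$$

For Theorem 2, start from a function $g_0$ that is analytic near $[0,\infty)$ and satisfies, on that half-line,

$$g_0(0)=\lambda,\quad g_0>0,\quad g_0,\,g_0'\text{ bounded},\quad\inf g_0'>-1,\quad\int_0^\infty g_0=\infty.\tag{6}$$

Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[-1,1]$, and put

$$g(a)=g_0(a)\Big(1+\delta\sum_{j\ge1}2^{-j}\xi_j(1-e^{-a})^j\Big).\tag{7}$$

Fix any $\delta>0$ small enough that every such $g$ satisfies (6). The inverse $f$ of $a\mapsto a+g(a)$ is then an analytic admissible activation.

### B. The Łojasiewicz exponent

Earlier rate results for these models mostly concern the exponent $1/2$, which corresponds to exponential convergence. Exponential rates for the LCA under conditions on the dictionary are studied in [4]. Forti and Tesi [5] obtain exponent $1/2$ for standard cellular neural networks. Li and Pong [6] obtain it for least squares with the piecewise quadratic SCAD and MCP costs. Hu et al. [7] prove quadratic growth at local minimizers for $\ell_p$ costs with $0<p<1$.

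For a polynomial of degree $d\ge2$ in $n$ variables, D'Acunto and Kurdyka [8] prove (3) with $k=d(3d-3)^{n-1}$. Repeated squaring shows that exponential growth in $n$ occurs among general polynomials [9]. Those examples use nonlinear couplings chosen for the purpose, which (2) does not allow. Recent computations of exponents concern other structures, such as matrix factorization [10], [11]. We know of no earlier lower bound that grows with the dimension for (2) with a fixed cost, nor of an upper bound like Theorem 2.

Several classical ideas enter the proofs. Theorem 1 uses the Paterson–Stockmeyer scheme for evaluating polynomials [12]. Theorem 2 combines jet transversality with a Sard-type argument in the spirit of [13]. Theorem 3 uses repeated squaring.

Tang [14] pointed out gaps in the convergence proofs of [2] and [4], so we do not rely on them. Lemma 1 supplies what we need by adding a kinetic term to $V$, as is customary for second-order gradient systems [15].

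## III. PRELIMINARIES

### A. From the exponent to the rate

**Lemma 1.** *Suppose that $g$ satisfies (6) and that (3) holds at every point with $\nu=1-1/k$, where $k>2$. Then every trajectory converges to a fixed point, with $\|u(t)-u^*\|=O(t^{-1/(k-2)})$.*

*Proof.* Put $v=\dot u$ and $W=\Phi^T\Phi-I$, and let $L$ be a Lipschitz constant of $T_\lambda$. Almost everywhere on $\{t:a_n(t)=0\}$, the derivatives of $a_n$ and $C(a_n)$ both vanish. Hence, for almost all $t$,

$$\frac{d}{dt}V(a)=-v^T\dot a\le-\|\dot a\|^2/L.$$

Thus $V(a(t))$ decreases to a limit $V_\infty$. The cost is coercive, so $a$ is bounded, and by (1) so is $u$.

The identity $\dot v=-v-W\dot a$ gives $\frac d{dt}\|v\|^2\le-\|v\|^2+\|W\|^2\|\dot a\|^2$. Therefore

$$Y=\|v\|^2+L\|W\|^2\big(V(a)-V_\infty\big)\qquad\text{satisfies}\qquad\dot Y\le-\|v\|^2.$$

It follows that $\|v\|^2$ is integrable and has a limit, so $Y\to0$.

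The limit set of $a(t)$ is compact, and $V=V_\infty$ on it. Cover it by finitely many neighborhoods on which (3) holds. Since $-v\in\partial V(a)$, we obtain $Y^{1-1/k}\le K\|v\|$ for large $t$. While $Y>0$, this yields

$$\dot Y\le-K^{-2}Y^{2-2/k},\qquad\|v\|\le-Kk\,\frac d{dt}Y^{1/k}.$$

The first inequality gives $Y=O(t^{-k/(k-2)})$. The second then gives $\int_t^\infty\|v\|=O(t^{-1/(k-2)})$. If $Y$ reaches zero, the trajectory is stationary from then on. ∎

We will verify (3) one orthant face at a time. Suppose that $g$ is analytic near $[0,\infty)$. Consider the points near $a^*$ with a given support $S$ and given signs. After changing the signs of some columns, we may take these signs positive. On this face,

$$V(a)-V(a^*)=F_S(x),\qquad x=a_S-a_S^*,$$

where $F_S$ is analytic near $0$, and $m(\partial V(a))\ge\|\nabla F_S(x)\|$. If $\nabla F_S(0)\neq0$, then (3) is trivial on the face.

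For the other faces we use the Bochnak–Łojasiewicz inequality [16]: every analytic germ $F$ with $F(0)=0$ satisfies

$$|F(x)|\le2\|x\|\,\|\nabla F(x)\|\qquad\text{near }0.\tag{8}$$

Consequently, (3) holds on the face with $\nu=1-1/k$ whenever, for some $\kappa>0$,

$$\|\nabla F_S(x)\|\ge\kappa\|x\|^{k-1}\qquad\text{for small }x\text{ on the face}.\tag{9}$$

### B. Degenerate fixed points

Germs in this subsection are analytic and vanish at $0$ together with their gradients. If $F(s,w)$ has an invertible block $\partial_w^2F(0)$, the equation $\partial_wF=0$ defines an analytic function $w(s)$. *Eliminating* $w$ produces the germ $F(s,w(s))$.

Let $k\ge4$ be even. A germ $F$ has *order $k$* if its Hessian at $0$ has a one-dimensional kernel and there is an analytic arc $\gamma$, with $\gamma(0)=0$ and $\gamma'(0)\ne0$, such that

$$\nabla F(\gamma(\tau))=O(\tau^{k-1}),\qquad F(\gamma(\tau))=\kappa\tau^k+O(\tau^{k+1}),\quad\kappa>0.\tag{10}$$

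It is *stable* if its Hessian is also positive semidefinite. We use two facts.

First, if an elimination produces a germ of order $k$, then $F$ has order $k$. Indeed, the arc lifts by $w(s)$, and the new Hessian is a Schur complement of the old one. Stability lifts too when the eliminated block is positive definite.

Second, if $F$ has order $k$, eliminating all variables but one gives $\rho(s)=\kappa's^k+O(s^{k+1})$ with $\kappa'>0$. To see this, note that $w-w(s)=O(\tau^{k-1})$ along $\gamma$. Thus $s$ is a local parameter on $\gamma$, and $F=\rho(s)+O(\tau^{2k-2})$ there.

For a regular point $p$, write

$$h_p(x)=\int_0^x\big(g(p+z)-g(p)-g'(p)z\big)\,dz=\frac{g''(p)}6x^3+\frac{g'''(p)}{24}x^4+\cdots.$$

**Lemma 2.** *For each finite set $\mathcal P$ of regular points and each $K>0$, there is an integer $\mu\ge2$ with the following property. Let $p_1,\dots,p_n\in\mathcal P$, and let $G$ be positive definite with diagonal entries at most $K$. Suppose that*

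$$F(x)=\tfrac12x^T\big(G+\operatorname{diag}g'(p_i)\big)x+\sum_{i=1}^nh_{p_i}(x_i)\tag{11}$$

*has order $k$. Then, for all $N\ge M\ge\mu n$, some $\Phi\in\mathbb R^{M\times N}$ and $y$ give a slow fixed point of order $k$. It is attracting if $F$ is stable. When $K\le1$, one may take $\mu=2$.*

*Proof.* We first obtain unit norms by replacing each variable with $\mu$ copies. Let $\Pi=\mathbf1\mathbf1^T/\mu$ and

$$\hat G=G\otimes\Pi+D\otimes(I-\Pi),\qquad D=\operatorname{diag}\frac{\mu-G_{ii}}{\mu-1}.$$

The diagonal of $\hat G$ equals $1$. Since $g'>-1$ on $\mathcal P$, we can choose $\mu$, depending only on $\mathcal P$ and $K$, so that $D_{ii}>\max(0,-g'(p_i))$. If $K\le1$, then $\mu=2$ suffices. In particular, $\hat G$ is positive definite.

Let $\hat F$ be the germ (11) formed from $\hat G$ and $\hat p=p\otimes\mathbf1$. Then

$$\hat F(x\otimes\mathbf1)=\mu F(x),\qquad\nabla\hat F(x\otimes\mathbf1)=\nabla F(x)\otimes\mathbf1.$$

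On the orthogonal complement of the vectors $x\otimes\mathbf 1$, its Hessian has the positive eigenvalues $D_{ii}+g'(p_i)$. So $\hat F$ has order $k$, and it is stable if $F$ is.

Next, choose $\mu n$ columns $\hat\Phi$ in $\mathbb R^M$ with Gram matrix $\hat G$, and choose $y$ with $\hat\Phi^Ty=\hat G\hat p+g(\hat p)$. Complete the dictionary with unit vectors orthogonal to $y-\hat\Phi\hat p$. Then $u^*=(\hat p+g(\hat p),0)$ is a fixed point with output $a^*=(\hat p,0)$, and

$$V(\hat p+x,0)=V(a^*)+\hat F(x),\qquad m\big(\partial V(\hat p+x,0)\big)=\|\nabla\hat F(x)\|$$

for small $x$. The arc (10) rules out every $\nu<1-1/k$. Making an added coefficient nonzero raises $V$ by $(\lambda-o(1))|a_n|$. In the stable case, $a^*$ is therefore a strict local minimizer.

It remains to find the rate. Near $u^*$ the added nodes are inactive, and their states follow the active outputs through stable linear filters. The active outputs satisfy

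$$\dot x=-\Lambda(x)\nabla\hat F(x),$$

where $\Lambda=\operatorname{diag}f'(u_n)$ is analytic and positive. The linearization is similar to a symmetric matrix and has a simple zero eigenvalue.

Choose orthonormal coordinates $(s,w)$ whose $s$-axis, spanned by the unit vector $e$, is the kernel of the Hessian. Let $\rho$ be the result of eliminating $w$. Since $\partial_s\partial_w\hat F(0)=0$ and $\|w-w(s)\|=O(\|\nabla\hat F\|)$,

$$\partial_s\hat F=\rho'(s)+o(\|\nabla\hat F\|).$$

The center manifold theorem [17] gives a locally invariant curve tangent to $e$. Along it, $\nabla\hat F=-\dot s\,(\Lambda(0)^{-1}e+o(1))$. Combining the last two formulas gives

$$\dot s=-(\kappa+o(1))s^{k-1}\qquad\text{with }\kappa>0.$$

Every small nonzero solution on this curve satisfies (4).

In the stable case, the other eigenvalues are negative. By the reduction principle [17], each nearby trajectory approaches a trajectory on the center curve exponentially fast. The latter is stationary only for initial states on the strong stable manifold, which is a hypersurface. All other nearby initial states satisfy (4). ∎

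### C. Cubic and quartic cells

The next lemma groups nodes into cells of bounded size. Each cell behaves like a single variable with no quadratic term.

**Lemma 3.** *Assume (5a) and (5b). There are an analytic germ $q_3(s)=s^3+O(s^4)$ and, under (5c), an analytic germ $q_4(s)=s^4+O(s^5)$ with the following property. For all $n$ and all symmetric $E$ of sufficiently small norm, each germ*

$$\tfrac12s^TEs+\sum_{i=1}^nq_{e_i}(s_i)\tag{12}$$

*is obtained from a germ (11) in $O(n)$ variables by a linear change of variables and elimination of a positive definite block. Here $e_i=3$, or $e_i\in\{3,4\}$ under (5c). The matrix $G$ is positive definite, and $\mathcal P$, $K$ and the implied constant depend only on the activation.*

*Proof.* Take regular points $p_i$ and a unit vector $v$ with $\sum g'(p_i)v_i^2<0$. For large $B$, the matrix

$$G_0=B(I-vv^T)-\operatorname{diag}g'(p_i)$$

is positive definite. In the coordinates $x=sv+w$ with $w\perp v$, its germ (11) is $\frac B2\|w\|^2+\sum h_{p_i}(sv_i+w_i)$. Eliminating $w$ gives

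$$\frac{\sum g''(p_i)v_i^3}{6}\,s^3+\Big(\frac{\sum g'''(p_i)v_i^4}{24}-\frac{\|z\|^2}{2B}\Big)s^4+O(s^5),$$

where $z$ is the projection of $(g''(p_i)v_i^2/2)_i$ onto $v^\perp$.

For a cubic cell, use the points $(\alpha,\beta)$ and take $v$ proportional to $(1,\omega)$. For some small $\omega$,

$$g'(\alpha)+\omega^2g'(\beta)<0,\qquad g''(\alpha)+\omega^3g''(\beta)\ne0.$$

For a quartic cell, use two nodes at $\beta'$ with entries $\pm1$, and $r$ pairs of nodes at $\alpha$ with entries $\pm\omega/\sqrt r$, and then normalize $v$. The cubic coefficient vanishes. Choose first $\omega$ and then $r$ so large that

$$g'(\beta')+\omega^2g'(\alpha)<0,\qquad g'''(\beta')+\omega^4g'''(\alpha)/r>0.$$

For large $B$, the quartic coefficient is positive. In both cases, rescaling $s$ makes the leading coefficient equal to $1$.

Now take $n$ disjoint cells and add the quadratic form $\frac12s^TEs$. For small $\|E\|$, the resulting matrix $G$ is positive definite and has a uniformly bounded diagonal. The added form does not involve the variables $w$, so eliminating them gives (12). ∎

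### D. A finiteness lemma

The upper bound rests on the fact that even powers cannot cancel between nodes. We use standard properties of semialgebraic families: definable choice, piecewise smooth monotonicity, and uniform bounds on the number of pieces [18].

**Lemma 4.** *Let $F$ be a polynomial on $\mathbb R^n$ with $F(0)=0$, and set*

$$F_\theta(x)=F(x)+\sum_{j=1}^d\theta_j\sum_{i=1}^nx_i^{2j}.$$

*Only finitely many $\theta\in\mathbb R^d$ satisfy $\liminf_{x\to0}\|\nabla F_\theta(x)\|/\|x\|^{2d-1}=0$.*

*Proof.* These $\theta$ form a semialgebraic set. If it is infinite, it contains a semialgebraic arc. Let $j$ be the first coordinate that is not constant on the arc. After shrinking and reparametrizing, we have a $C^1$ arc $\theta(\tau)$ on a compact interval $I$, with $\theta_1,\dots,\theta_{j-1}$ constant and $\theta_j(\tau)=\tau$. For small $x$, uniformly in $\tau$,

$$\partial_\tau F_{\theta(\tau)}(x)=\sum_ix_i^{2j}+O(\|x\|^{2j+2})\ge\kappa\|x\|^{2d}\tag{13}$$

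with $\kappa>0$.

Choose, semialgebraically in $(\tau,r)$, a minimizer $x(\tau,r)$ of $\|\nabla F_{\theta(\tau)}\|$ on the sphere $\|x\|=r$. For fixed $\tau$, the minimum divided by $r^{2d-1}$ is semialgebraic in $r$ and has lower limit zero as $r\to0$. It therefore tends to zero. By (8), also $F_{\theta(\tau)}(x(\tau,r))=o(r^{2d})$.

Fix $\eta>0$. For small $r$, the set of $\tau$ for which

$$|F_{\theta(\tau)}(x(\tau,r))|+r\,\|\nabla F_{\theta(\tau)}(x(\tau,r))\|\le\eta r^{2d}$$

has measure at least $|I|/2$. Apart from finitely many points, it is a union of at most $K$ intervals on which every coordinate of $x(\cdot,r)$ is $C^1$ and monotone. The number $K$ is independent of $r$ and $\eta$.

One of these intervals has length at least $|I|/(2K)$, and on it the curve $x(\cdot,r)$ has length at most $2nr$. Integrating the derivative of $F_{\theta(\tau)}(x(\tau,r))$ over this interval and using (13) gives

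$$\kappa r^{2d}\,\frac{|I|}{2K}\le2\eta r^{2d}+2n\eta r^{2d}.$$

This is false for small $\eta$. ∎

## IV. PROOF OF THE RESULTS

For Theorem 1, we make $O(n)$ cells compute $2n$ powers of one variable. The connections between these cells then control about $n^2$ Taylor coefficients independently. This is enough to cancel whatever the higher derivatives of the cost contribute.

*Proof of Theorem 1.* Fix $n\ge2$ and put $k=n^2+n$.

*Step 1: a polynomial model.* The powers $s,s^2,\dots,s^n$ and $s^n,s^{2n},\dots,s^{n^2}$ can be computed with fewer than $2n$ multiplications. Each product is a difference of two squares. Hence there are $r\le4n$ linear forms $\omega_j(z_0,\dots,z_{j-1})$ such that, along the curve

$$z_0(s)=s,\qquad z_j(s)=\omega_j(z(s))^2\quad(1\le j\le r),$$

each of these powers is a linear form in $z(s)$. Every $s^e$ with $2\le e\le k$ is a product of two of them. Thus there are quadratic forms $Q_e$ with $Q_e(z(s))=s^e$.

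Under (5c), define

$$P_\theta=\sum_{j=1}^r\big(z_j-\omega_j(z)^2\big)^2+\sum_{e=2}^k\theta_eQ_e(z).$$

Otherwise, introduce variables $\eta_1,\dots,\eta_r$ and define

$$P_\theta=\sum_{j=1}^r\eta_j\big(z_j-\omega_j(z)^2\big)+\sum_{e=2}^k\theta_eQ_e(z).$$

Write $Z$ for all the variables of $P_\theta$. The identity $6XY^2=(X+Y)^3+(X-Y)^3-2X^3$ shows that

$$P_\theta(Z)=R_\theta(Z)+\sum_i\ell_i(Z)^{e_i}.$$

Here $R_\theta$ is a quadratic form, and the $O(n)$ linear forms $\ell_i$ do not depend on $\theta$. Each $e_i$ is $3$ or $4$, and $4$ occurs only under (5c). By adding cancelling pairs $Z_j^3+(-Z_j)^3$, we may assume that $\ell=(\ell_i)_i$ is injective.

*Step 2: approximation by cells.* Use one cell of type $e_i$ for each form $\ell_i$. For $\varepsilon>0$, make the invertible linear substitution

$$s_i=\varepsilon^{12/e_i}\big(\ell_i(Z)+\varepsilon\zeta_i\big),\qquad\zeta\in(\operatorname{range}\ell)^\perp.$$

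Its inverse has norm $O(\varepsilon^{-5})$. Define $E$ by

$$\tfrac12\sum_{i,j}E_{ij}s_is_j=\varepsilon^{12}\big(R_\theta(Z)+\|\zeta\|^2\big).$$

Then $\|E\|=O(\varepsilon^2)$ for bounded $\theta$, so Lemma 3 applies when $\varepsilon$ is small. After division by $\varepsilon^{12}$, the germ (12) becomes

$$F_{\varepsilon,\theta}=R_\theta(Z)+\|\zeta\|^2+\sum_i\varepsilon^{-12}q_{e_i}\Big(\varepsilon^{12/e_i}\big(\ell_i(Z)+\varepsilon\zeta_i\big)\Big).$$

This expression is jointly analytic in all its arguments, including at $\varepsilon=0$, where it equals $P_\theta+\|\zeta\|^2$.

*Step 3: exact cancellation.* At $(\varepsilon,\theta)=(0,0)$, the Hessian block of all variables other than $z_0$ is invertible. Under (5c), it is positive definite. Both properties persist for small $(\varepsilon,\theta)$. Eliminate these variables and write $z_0=s$ to obtain

$$\rho(s;\varepsilon,\theta)=\sum_{e\ge2}\rho_e(\varepsilon,\theta)s^e.$$

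At $(0,0)$, the eliminated variables are given by $z=z(s)$, $\zeta=0$ and, if present, $\eta=0$. Hence $\rho(s;0,0)\equiv0$. Because the germ is stationary in the eliminated variables,

$$\frac{\partial\rho}{\partial\theta_e}(s;0,0)=Q_e(z(s))=s^e.$$

The map $(\varepsilon,\theta)\mapsto(\varepsilon,\rho_2,\dots,\rho_k)$ is therefore a local diffeomorphism fixing the origin. For all small $\varepsilon,\kappa>0$, some small $\theta$ gives

$$\rho(s;\varepsilon,\theta)=\kappa s^k+O(s^{k+1}).$$

Thus $F_{\varepsilon,\theta}$ has order $k$, and it is stable under (5c).

By Lemmas 3 and 2, the required fixed point exists whenever $N\ge M\ge c_1n$, where $c_1$ depends only on the activation. Take $n=\lfloor M/c_1\rfloor$. ∎

The next proof compares the number of conditions for degeneracy with the number of free parameters.

*Proof of Theorem 2.* There are countably many pairs $(M,N)$, so we may fix one. Put $d=MN+1$ and $k=2d$. By Section III-A, it suffices to prove that, almost surely, (9) holds whenever $\nabla F_S(0)=0$.

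Fix a nonempty support $S$. Let $p_1,\dots,p_r\ge0$ be the distinct values of $|a_n^*|$ for $n\in S$, and write $|a_n^*|=p_{\pi(n)}$. There are finitely many choices of $(S,r,\pi)$, so we fix these too. Up to an error $O(\|x\|^k)$, the gradient of $F_S$ is that of the polynomial

$$\tfrac12\|\Phi_Sx\|^2+\sum_{n\in S}\sum_{j=2}^kJ_{\pi(n),j}\,x_n^j,\qquad J_{i,j}=\frac{g^{(j-1)}(p_i)}{j!}.\tag{14}$$

Now regard $J\in\mathbb R^{r(k-1)}$ as a free variable. Call $(\Phi_S,J)$ *bad* if the norm of the gradient of (14), divided by $\|x\|^{k-1}$, has lower limit zero at the origin. Any failure of (9) produces a bad pair, and the bad pairs form a semialgebraic set.

Adding $\theta_j$ to $J_{i,2j}$ for every $i$, with $1\le j\le d$, moves $J$ along a fixed $d$-dimensional subspace. By Lemma 4, for each $\Phi_S$, every translate of this subspace contains only finitely many bad $J$. The bad $J$ for a given $\Phi_S$ thus have codimension at least $d$.

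The matrices $\Phi_S$ with unit columns form a set of dimension at most $N(M-1)$. Hence the semialgebraic set $\Sigma$ of all $J$ that are bad for some $\Phi_S$ satisfies

$$\operatorname{codim}\Sigma\ge d-N(M-1)=N+1>r.\tag{15}$$

It remains to show that the jets of $g$ avoid $\Sigma$. Put $D=Nk$ and condition on $(\xi_j)_{j>D}$. Let $p$ range over $r$-tuples of distinct points in a small open neighborhood of $[0,\infty)$, and consider the smooth map

$$\Psi:(p,\xi_1,\dots,\xi_D)\longmapsto J$$

defined by (7) and (14).

By Hermite interpolation, a polynomial of degree at most $D$ can vanish at $0$ and at the points $1-e^{-p_i}$ while having arbitrary derivatives of orders $1,\dots,k-1$ at the latter points. Composition with $1-e^{-a}$ and multiplication by $g_0>0$ act invertibly on these derivatives. So $\Psi$ is a submersion.

The set $\Sigma$ is a finite union of submanifolds. By (15), $\Psi^{-1}(\Sigma)$ is a finite union of manifolds of dimension less than $D$. Its projection to $(\xi_1,\dots,\xi_D)$ has measure zero. The exceptional set of full sequences $\xi$ is $\sigma$-compact, hence measurable, and it has probability zero by Fubini's theorem.

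Outside this set, (3) holds everywhere with $k=2MN+2$. Lemma 1 gives the rate. ∎

A conic escapes this count because it has a symmetry that cancels all orders at once.

*Proof of Theorem 3.* Choose a regular point $\alpha$ on the arc, so that $-1<g'(\alpha)<0$, and put $q=h_\alpha$. The curve $(s,p)=(s,q'(s))$ is an affine image of the arc and is tangent to the $s$-axis at the origin. Completing the square in its equation gives

$$p=A(s+bp)^2+Bp^2,$$

where $A\ne0$ because the conic is nondegenerate. Expanding shows that $g'''(\alpha)=12A^2b$. In the local coordinate $\sigma=s+bq'(s)$, we therefore have

$$q'(s)=\varphi'(\sigma),\qquad\varphi\text{ odd and analytic},\qquad\varphi'(\sigma)=A\sigma^2+O(\sigma^4).$$

We first build a degenerate germ from $\varphi$. Let $n\ge1$ and $\Delta>0$. Write $2n+1$ variables $\sigma_i$ as $\eta_j+x_j$ and $\eta_j-x_j$ for $0\le j<n$, together with $x_n$. Set

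$$\tilde F=\sum_{j=0}^{n-1}\Big[\varphi(\eta_j+x_j)+\varphi(\eta_j-x_j)-\Delta\,\eta_jx_{j+1}\Big]+\varphi(x_n).$$

This has the form $\frac12\sigma^T\tilde E\sigma+\sum\varphi(\sigma_i)$. The kernel of $\tilde E$ is the $x_0$-axis, and its other eigenvalues lie in $\{\pm\Delta/2,\pm\Delta/\sqrt2\}$.

Consider the curve

$$\eta=0,\qquad x_0=\tau,\qquad x_{j+1}=2\varphi'(x_j)/\Delta.$$

On it, $x_j$ vanishes to order $2^j$ in $\tau$, and $x_n$ has the sign of $A$. Since $\varphi$ is odd, $\tilde F=\varphi(x_n)$ on the curve. All partial derivatives vanish there except $\partial_{x_n}\tilde F=\varphi'(x_n)=O(\tau^{2^{n+1}})$.

Eliminating every variable but $x_0$ thus moves the curve by $O(\tau^{2^{n+1}})$ and changes the value by $O(\tau^{2^{n+2}})$. The result is

$$\varphi(x_n)+O(\tau^{2^{n+2}})=\kappa\tau^k+O(\tau^{k+1}),\qquad k=3\cdot2^n,\quad\kappa>0.$$

So $\tilde F$ has order $k$.

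We now return to the variables $s$. If $I+b\tilde E$ is invertible, put

$$E=\tilde E(I+b\tilde E)^{-1},\qquad F(s)=\tfrac12s^TEs+\sum q(s_i).$$

The matrix $E$ is symmetric and has the same kernel as $\tilde E$. Since $s=\sigma-b\varphi'(\sigma)$ entrywise,

$$\nabla F(s)=(I-bE)\nabla\tilde F(\sigma).$$

Take an arc $\sigma(\tau)$ satisfying (10) for $\tilde F$, and let $s(\tau)$ be the corresponding arc. Then $\nabla F(s(\tau))=O(\tau^{k-1})$. Moreover, $s'(0)=\sigma'(0)\in\ker E$, so

$$\frac d{d\tau}F(s(\tau))=\frac d{d\tau}\tilde F(\sigma(\tau))+O(\tau^k).$$

Hence $F$ has order $k$. It is the germ (11) with all $p_i=\alpha$ and $G=E-g'(\alpha)I$.

For small $\Delta$, the matrix $G$ is positive definite with diagonal entries less than $1$. Lemma 2 applies with $\mu=2$ whenever $M\ge4n+2$. This proves the first assertion.

For the second, choose $\alpha$ with $g'''(\alpha)>0$, so that $b>0$, and take $\Delta=4/b$. Each nonzero eigenvalue $e$ of $\tilde E$ satisfies $|e|\ge2/b$. The corresponding eigenvalue $e/(1+be)$ of $E$ lies in $(0,2/b]$. Thus $F$ is stable, and $G$ is positive definite with diagonal entries at most $1+2/b$. Lemma 2 gives an attracting slow fixed point whenever $M\ge\mu(2n+1)$, with $\mu$ independent of $n$. ∎

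## V. EXAMPLES

We first examine the activations that Theorem 1 excludes. Parts (a) and (b) below follow standard arguments [6], [19], and part (c) is related to [7].

**Proposition 1.** *Let the activation be admissible.*

*(a) If it is piecewise linear, (3) holds everywhere with $\nu=1/2$.*

*(b) If the cost is convex and $A<\sup f$, then (3) holds at all points with $\|a^*\|_\infty\le A$, with an exponent depending only on $f$ and $A$.*

*(c) If $g$ is analytic near $[0,\infty)$ and $g'''<0$ on $[0,\infty)$, then (3) holds with $\nu=3/4$ at every local minimizer.*

*Proof.* (a) Near $a^*$, the objective agrees on each orthant face with one of finitely many quadratic polynomials, and so does its gradient along the face. Each quadratic polynomial has exponent $1/2$.

(b) Only minimizers $a^*$ need to be considered. With $\zeta=\Phi^T(y-\Phi a^*)$,

$$V(a)-V(a^*)=\tfrac12\|\Phi(a-a^*)\|^2+\sum_nD_n(a_n),$$

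where $D_n(x)=\lambda C(x)-\lambda C(a_n^*)-\zeta_n(x-a_n^*)\ge0$.

The function $g$ has one-sided Puiseux expansions. Except at finitely many points of $[0,A]$, it is locally constant or has a nonzero derivative. So there is $k\ge2$, depending only on $f$ and $A$, such that on each side of $a_n^*$ the function $D_n$ locally either vanishes or is at least $\kappa|x-a_n^*|^k$.

Hoffman's bound [20] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Near $a^*$, it gives $V(a)-V(a^*)\ge\kappa'\operatorname{dist}(a,\mathcal Z)^k$, where $\mathcal Z$ is the set of minimizers. Convexity gives $V(a)-V(a^*)\le m(\partial V(a))\operatorname{dist}(a,\mathcal Z)$. Together these prove (3) with $\nu=1-1/k$.

(c) On a face with $\nabla F_S(0)=0$, let $F_2$ and $F_4$ be the quadratic and quartic Taylor terms of $F_S$. Minimality gives $F_2\ge0$ on the face, and $g'''<0$ makes $F_4$ negative definite. Hence

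$$3F_S-x^T\nabla F_S=F_2-F_4+O(\|x\|^5)\ge\kappa\|x\|^4.$$

By (8), the left side is at most $7\|x\|\|\nabla F_S\|$. This proves (9) with $k=4$. ∎

*The garrote and the logarithmic penalty.* The non-negative garrote is $f(u)=u-\lambda^2/u$. The logarithmic penalty has $g(a)=\lambda/(1+a/r)$ with $r>\lambda$. Both activations are hyperbolic arcs with slope greater than $1$, so both have slow fixed points of order $3\cdot2^{\lfloor(M-2)/4\rfloor}$. For the logarithmic penalty, Proposition 1(c) shows that these points cannot be local minimizers. The fourth-derivative condition in Theorems 1 and 3 therefore cannot simply be dropped.

*Small perturbations.* Both of these examples satisfy (5a), (5b) and (6), and these conditions survive (7) when $\delta$ is small. Almost every perturbation thus has worst-case order between $cM^2$ and $2MN+2$. The choice $g_0(a)=\frac\lambda2(1+e^{-a^2/\lambda^2})$ also satisfies (5c), so for its perturbations the lower bound is reached at strict local minimizers.

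*A quadratic spline.* Let $\lambda=1$ and

$$f(u)=\begin{cases}2(u-1)-\frac12(u-1)^2,&1\le u\le2,\\ u-\frac12,&u\ge2.\end{cases}$$

This activation meets all the hypotheses of [2]. Inside the parabolic piece, $f'>1$ and $g'''=3(f'')^2/(f')^5>0$. Theorem 3 gives attracting slow fixed points of order at least $2^{cM}$.

In the other direction, $V$ is piecewise a polynomial of degree at most $4$ in the active states, and $f'\le2$. The bound of [8] then gives (3) with $k=4\cdot9^{N-1}$. For $N=O(M)$, the worst-case order of this activation is $2^{\Theta(N)}$, even at strict local minimizers.

## VI. SUMMARY

On a bounded range of coefficients, an admissible activation has a Łojasiewicz exponent independent of the network size exactly when its cost is convex or the activation is piecewise linear. For every other admissible activation, the convergence statement of [2] cannot be given a general rate better than $t^{-O(1/M^2)}$. When $N=O(M)$, almost every activation in the analytic families (7) achieves a rate of this order. Activations with a conic arc of slope greater than $1$ can be exponentially worse.

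These are worst-case results, and the dictionaries and signals in the lower bounds are tuned. We have not determined the best constants, or the worst-case order between $M^2$ and $MN$ for the random activations when $N/M$ is unbounded.

## REFERENCES

[1] C. J. Rozell, D. H. Johnson, R. G. Baraniuk, and B. A. Olshausen, "Sparse coding via thresholding and local competition in neural circuits," *Neural Comput.*, vol. 20, 2008.

[2] A. Balavoine, C. J. Rozell, and J. Romberg, "Convergence of a neural network for sparse approximation using the nonsmooth Łojasiewicz inequality," in *Proc. Int. Joint Conf. Neural Netw.*, 2013.

[3] J. Bolte, A. Daniilidis, and A. Lewis, "The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems," *SIAM J. Optim.*, vol. 17, 2007.

[4] A. Balavoine, J. Romberg, and C. J. Rozell, "Convergence and rate analysis of neural networks for sparse approximation," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 23, 2012.

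[5] M. Forti and A. Tesi, "The Łojasiewicz exponent at an equilibrium point of a standard CNN is 1/2," *Int. J. Bifurcation Chaos*, vol. 16, 2006.

[6] G. Li and T. K. Pong, "Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods," *Found. Comput. Math.*, vol. 18, 2018.

[7] Y. Hu, C. Li, K. Meng, and X. Yang, "Linear convergence of inexact descent method and inexact proximal gradient algorithms for lower-order regularization problems," *J. Global Optim.*, vol. 79, 2021.

[8] D. D'Acunto and K. Kurdyka, "Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials," *Ann. Polon. Math.*, vol. 87, 2005.

[9] J. Kollár, "An effective Łojasiewicz inequality for real polynomials," *Period. Math. Hungar.*, vol. 38, 1999.

[10] C. Josz and W. Ouyang, "Computing Kurdyka–Łojasiewicz exponents via composition and symmetry," arXiv:2602.22553, 2026.

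[11] A. Elhishi, C. Roux, and A. d'Aspremont, "Sharp worst-case Kurdyka–Łojasiewicz exponents for deep matrix factorization," arXiv:2612.01289, 2026.

[12] M. S. Paterson and L. J. Stockmeyer, "On the number of nonscalar multiplications necessary to evaluate polynomials," *SIAM J. Comput.*, vol. 2, 1973.

[13] K. Kurdyka, P. Orro, and S. Simon, "Semialgebraic Sard theorem for generalized critical values," *J. Differential Geom.*, vol. 56, 2000.

[14] P. T. P. Tang, "Convergence of LCA flows to (C)LASSO solutions," arXiv:1603.01644, 2016.

[15] A. Haraux and M. A. Jendoubi, "Convergence of solutions of second-order gradient-like systems with analytic nonlinearities," *J. Differential Equations*, vol. 144, 1998.

[16] J. Bochnak and S. Łojasiewicz, "A converse of the Kuiper–Kuo theorem," in *Proc. Liverpool Singularities Symposium I*, Lecture Notes in Math., vol. 192, Springer, 1971.

[17] J. Carr, *Applications of Centre Manifold Theory*, Springer, 1981.

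[18] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge Univ. Press, 1998.

[19] J. Bolte, T. P. Nguyen, J. Peypouquet, and B. W. Suter, "From error bounds to the complexity of first-order descent methods for convex functions," *Math. Program.*, vol. 165, 2017.

[20] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.
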